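# Sublinear Spectral Clustering Oracles with Less Memory than Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a spectral clustering oracle can be if it remembers nothing about the individual clusters. Known oracles for an $n$-vertex graph with $k$ clusters store a representative of every cluster, and the product of their memory and query time is at least about $n$. We give an oracle with no preprocessing, in which the vertices of a cluster separately compute a common leader. With memory about $M\le (n/k)^{2/3}$, it answers a query in time about $(n/k)/\sqrt M$, under a constant conductance gap. We also prove that any oracle storing $S$ bits about the graph needs $\widetilde\Omega(\min\{\sqrt{n/S},(n/k)^{2/3}\})$ adjacency-list queries per answer, even if the clusters are cliques and its work space is unlimited. Thus the optimal query time without preprocessing is $\min\{\sqrt n,(n/k)^{2/3}\}$, up to logarithms and an arbitrarily small power of $n/k$.

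## 1 Introduction

Graph clustering asks for a partition of the vertices into groups that are well connected inside and sparsely connected to each other. On a very large graph, one often needs the groups of only a few vertices. A *spectral clustering oracle* answers a query WhichCluster$(G,x)$ after reading a small part of $G$. Its answers are consistent with one partition that is close to the planted one (Peng, 2020; Gluch et al., 2021).

Shen, Zhu, Peng and Huang (2026) studied how little memory such an oracle needs. For a constant number $k$ of clusters, they showed that memory far below $\sqrt n$ suffices, with the product of memory and query time about $n$. Their memory grows polynomially with $k$, however. Kapralov, Kochetkova and Wrzos-Kaminska (2026) obtain a product independent of $k$, but their memory is never below $k$. All these oracles compare the query with a stored list of cluster representatives. When $k$ is polynomial in $n$, the list itself is the bottleneck.

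Without the list, a query could explore its whole cluster, in time at least $n/k$. It could also repeat the preprocessing, which costs at least $\sqrt n$ at the best point of the known trade-offs. Yet deciding whether two given vertices share a cluster takes only about $\sqrt{n/k}$ time with no preprocessing (Kapralov and Kochetkova, 2026). This suggests the following question.

> *How quickly can a vertex find a name for its cluster when nothing about the clusters has been stored?*

We show that for $k\ge n^{1/4}$ the answer is the $2/3$ power of the cluster size. Naming a cluster is therefore polynomially easier than listing it, and polynomially harder than comparing two vertices.

### 1.1 Basic definitions

Let $G=(V,E)$ be a $d$-regular graph on $V=[n]$. In the *adjacency list model*, a neighbor query $(v,j)$ returns the $j$-th neighbor of $v$. Throughout, $m=n/k$ and $b\ge1$ is a fixed constant. The notations $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log n$.

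**Definition 1.1 (Clusterable graph).** $G$ is *$(k,\varphi,\varepsilon)$-clusterable* if $V$ has a partition into $k$ clusters such that every cluster $C$ satisfies:

- $m/b\le|C|\le bm$;
- $|E(C,V\setminus C)|\le\varepsilon d|C|$;
- $|E(A,C\setminus A)|\ge\varphi d|A|$ for all $A\subseteq C$ with $|A|\le|C|/2$.

**Definition 1.2 (Clustering oracle).** An oracle draws a random seed and computes a data structure $\mathcal D$ from the seed and $G$. It answers WhichCluster$(G,x)$ with a label computed from $x$, the seed, $\mathcal D$ and neighbor queries, without modifying $\mathcal D$. It has *no preprocessing* if $\mathcal D$ is empty. Its *memory* comprises the seed, $\mathcal D$ and the work space. Its *error* is the least number of vertices that must be relabeled to make the label classes equal to the clusters.

Our labels are vertices. Remark 4.1 converts them into indices.

### 1.2 Main results

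**An oracle without preprocessing.** Our first result is a trade-off between memory and time that improves as the number of clusters grows.

**Theorem 1.1 (Informal; see Theorem 4.1).** *Fix $\alpha>0$, and let $\varphi=\Omega(1)$ and $\varepsilon$ be sufficiently small. For every $1\le M\le m$, there is an oracle with no preprocessing for $(k,\varphi,\varepsilon)$-clusterable graphs that*

- *uses $\widetilde O(m^\alpha M)$ bits of memory,*
- *answers a query in time $\widetilde O\big(m^\alpha(M+\min\{n/M,\ m/\sqrt M\})\big)$,*
- *has error $O(\varepsilon n+k)$ with probability at least $0.9$.*

For $M=\min\{\sqrt n,m^{2/3}\}$, both memory and time are about $M$. For example, when $k=\sqrt n$, both are about $n^{1/3}$. Earlier oracles need memory $n^{2/3}$ to reach this query time.

**Table 1.** Comparison with earlier oracles. We omit logarithms and factors whose exponent vanishes with $\varepsilon/\varphi^2$. The parameters $M$ and $\delta$ control the trade-offs. The third row is proved for $\delta=1/2$ and sketched for other $\delta\in[0,1]$.

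| work | preprocessing | memory | query time |
|---|---|---|---|
| Gluch et al. (2021) | yes | $\mathrm{poly}(k)\,n^{1-\delta}$ | $\mathrm{poly}(k)\,n^{\delta}$ |
| Shen et al. (2026) | yes | $\mathrm{poly}(k)\,M$ | $\mathrm{poly}(k)\,n/M$ |
| Kapralov et al. (2026) | yes | $k\,m^{1-\delta}$ | $m^{\delta}$ |
| **Theorem 1.1** | none | $M$ | $M+\min\{n/M,\ m/\sqrt M\}$ |

**A matching lower bound.** Our second result applies to arbitrary algorithms in the adjacency list model.

**Theorem 1.2 (Lower bound).** *Fix $\varepsilon\in(0,1)$, and let $k,m\ge2$ and $S,T\ge1$ be integers. Consider an oracle whose data structure has $S$ bits and which makes at most $T$ neighbor queries per answer. Suppose its error is at most $n/100$ with probability at least $0.9$ on every regular $(k,1/4,\varepsilon)$-clusterable graph whose clusters are cliques of size $m$. Then*
$$T=\widetilde\Omega\big(\min\{\sqrt{n/S},\ m^{2/3}\}\big).$$
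*The seed length, work space and preprocessing time are unrestricted.*

Thus the best query time in Theorem 1.1 is optimal for every $k$, up to $\widetilde O(m^\alpha)$, among oracles that store polylogarithmically many bits about the graph. For $k\ge n^{1/4}$, it remains optimal against oracles that store $k/m^{1/3}$ bits.

The upper bound holds for every degree, but the hard graphs have degree $\Theta(m)$. We do not determine the optimal exponent for bounded degree, nor the optimal time when $M$ is smaller. Our error bound is a total over all clusters, as in Kapralov et al. (2026), whereas Shen et al. (2026) bound the error in each cluster.

### 1.3 Technical overview

**An oracle without preprocessing.** Suppose first that $\varepsilon=0$. Drive a random walk by a hash of the vertex at which it starts. This defines a random-looking map of each cluster into itself. As in Pollard's rho method (1975), iterating the map reaches a cycle after about $\sqrt m$ hops, and the smallest vertex on the cycle can serve as a name.

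When $\varepsilon>0$, the iteration soon leaves the cluster, so every hop must be checked. With $M$ stored walk endpoints from $x$, a membership test costs about $m/M$. For the same price, a hop can find one of $M$ vertices of the cluster marked by a hash function. The iteration on marked vertices closes after $\sqrt M$ hops, for a total cost of $M+m/\sqrt M$.

The obstacle is that the tests run by two vertices of a cluster may disagree on a constant fraction of it. One disagreement is enough to separate their iterations. We show that a randomized recursive majority turns any sufficiently accurate test, with high probability, into a test for *exactly the same set*. The underlying map contracts by a large constant factor at each level, while the cost only triples.

**The lower bound.** We prove a general inequality for decision trees: if independent runs on a random input agree on a nonconstant bit, then some input cell is read by a noticeable fraction of the runs. We then rule out such a meeting point.

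In our hard instance, a run can tell that a path stayed in its cluster only through collisions, of which there are about $T^2/m$. As a result, only about $T^2/m$ vertices of the cluster lead to any given vertex along explored edges. A new run hits one of them with probability about $T^3/m^2$, which is small when $T\ll m^{2/3}$.

### 1.4 Related work

**Clustering.** The closest works are Shen et al. (2026), Kapralov et al. (2026), and Kapralov and Kochetkova (2026). The lower bound of the first concerns random walk queries and two clusters. The pair classifier of the third tolerates arbitrary noise and cluster sizes, but does not output labels. Our preliminary membership test uses the polynomial filtering of the second, in a binomial form similar to that of the third. Local clustering algorithms such as that of Andersen et al. (2006) list a cluster, and so take time at least its size. Fichtenberger et al. (2025) improve noisy vertex labels, with the aim of accuracy rather than exact agreement.

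**Decision trees.** Benjamini, Schramm and Wilson (2005) use cycles of coalescing paths to compute a common output while reading few input bits. Our comparison of sets by monotonicity follows the idea of Propp and Wilson (1996). Lemma 5.2 applies the level-one inequality of Schramm and Steif (2010) under random restrictions, a device also used by Eldan et al. (2022).

**Preprocessing.** We remove the data structure by a standard product argument (Impagliazzo and Kabanets, 2010; Chung et al., 2020). Akshima, Guo and Liu (2022) use a related count of the vertices leading to a target in their study of short hash collisions.

## 2 Preliminaries

Write $C(x)$ for the cluster of $x$, and set $\gamma=\varepsilon/\varphi^2$. Let $\mathbf L$ be the normalized Laplacian. Let $\Pi$ be the projection onto its bottom $k$ eigenvectors, and $P$ the projection onto the span of the cluster indicators $\mathbf 1_C$.

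In Sections 2–4 we add loops so that $d$ is a power of two, which at most halves $\varphi$. A lazy walk is then driven by a string of random bits. We also assume that $m$ exceeds a large constant, since otherwise the error bound $O(k)$ is trivial. We use the standard fact that an $r$-wise independent function from $O(\log n)$-bit keys to $j$-bit strings takes $\widetilde O(rj)$ bits to store and $\widetilde O(rj)$ time to evaluate.

Fix a sufficiently small constant $\kappa=\kappa(\alpha,b)$, assume $\gamma\le\kappa^3$, and put
$$t=\lceil4\varphi^{-2}\ln(1/\kappa)\rceil,\qquad W=(I-\mathbf L/2)^t,\qquad s=\lceil\log_{1/\kappa}(m\log n)\rceil.$$
Then $t\varepsilon=O(\gamma)$ and $t\varepsilon\le\kappa^2/b$. The matrix $W$ is symmetric, stochastic and positive semidefinite. A *$W$-step* consists of $t$ lazy steps, and $W(u,A)$ denotes $\sum_{v\in A}W(u,v)$.

The notation $O^*$ hides factors $2^{O(s)}\mathrm{poly}(\varphi^{-1}\log n)$, with an absolute constant in the exponent. For small $\kappa$, such factors are at most $m^\alpha\,\mathrm{poly}(\varphi^{-1}\log n)$.

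**Lemma 2.1.**

1. *The eigenvalues of $W$ lie in $[1-\kappa,1]$ on the range of $\Pi$, and in $[0,\kappa]$ on its kernel. Moreover, $\|W-P\|_2\le2\kappa$ and $\|\Pi-P\|_F^2\le8\gamma k$.*
2. *$\|Wf\|_2\le\sqrt{b/m}\,\|f\|_1+2\kappa\|f\|_2$ for every vector $f$.*
3. *$W^j(u,v)\le4b/m$ for all $u,v$ and $j\ge2s$.*
4. *$\|W\mathbf 1_C-\mathbf 1_C\|_2^2\le t\varepsilon|C|/2\le\kappa^2m$ for every cluster $C$.*

*Proof.* Cheeger's inequality within each cluster gives $f^T\mathbf Lf\ge\frac{\varphi^2}{2}\|(I-P)f\|_2^2$. If $f=Pf$, summing $(f(u)-f(v))^2\le2f(u)^2+2f(v)^2$ over the crossing edges gives $f^T\mathbf Lf\le2\varepsilon\|f\|_2^2$. Hence $\lambda_k(\mathbf L)\le2\varepsilon$ and $\lambda_{k+1}(\mathbf L)\ge\varphi^2/2$, which gives the claim on eigenvalues.

It also follows that $\|(I-\Pi)P\|_2^2\le4\gamma$. As $\Pi$ and $P$ both have rank $k$,
$$\|\Pi-P\|_2=\|(I-\Pi)P\|_2\le\kappa,\qquad \|\Pi-P\|_F^2=2\|(I-\Pi)P\|_F^2\le8\gamma k.$$
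This proves item 1. Item 2 follows because $\|Pf\|_2\le\sqrt{b/m}\,\|f\|_1$.

Iterating item 2 on probability vectors gives, for $i\ge s$,
$$\|W^i\mathbf 1_u\|_2\le\frac{\sqrt{b/m}}{1-2\kappa}+(2\kappa)^i\le2\sqrt{b/m}.$$
Item 3 follows by Cauchy–Schwarz. Item 4 follows from $(I-W)^2\preceq I-W\preceq t\mathbf L/2$. ∎

## 3 A consistent membership oracle

We now build a membership test on which almost all vertices of a cluster agree exactly. Call a set $K$ a *proxy* for the cluster $C$ if
$$|K\triangle C|\le1200\,t\varepsilon|C|\qquad\text{and}\qquad W(u,K)\ge0.03\ \text{ for every }u\in K.$$
The first bound is $O(\gamma)|C|$, and it is also at most $\kappa m$.

**Theorem 3.1.** *Let $1\le M\le m$. The procedure* Member$(x,u)$ *uses $O^*(M)$ bits, including its seed. It takes $O^*(M)$ time to set up for $x$, and then $O^*(m/M)$ time for each $u$. Let $K_x$ be the set of vertices $u$ that it accepts. For each cluster $C$ there is a set $K_C$, depending only on $G$, $C$ and the seed, such that:*

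1. *for all but $O(\gamma n)$ vertices $x$, we have $\Pr[K_x\ne K_{C(x)}]=O(1/m)$;*
2. *$K_C$ is a proxy for $C$ with probability at least $1-1/n$.*

### 3.1 The membership oracle

Define the filter
$$p(z)=\sum_{i=4s}^{8s}\binom{8s}{i}z^i(1-z)^{8s-i}=\sum_{j=4s}^{8s}a_jz^j.$$
Expanding gives $\sum_j|a_j|\le3^{8s}$. Let $\Lambda$ be a large constant multiple of $b^43^{16s}$.

> **Algorithm 1:** RoughTest$(x,u)$
> 1. Once for $x$, run $\Lambda M$ pairwise independent walks of $2s$ $W$-steps from $x$. Store their endpoints in sorted order, with multiplicities.
> 2. For each $4s\le j\le8s$, run $\Lambda\lceil m/M\rceil$ pairwise independent walks of $j-2s$ $W$-steps from $u$, independently of line 1. Compute the fraction of pairs, one walk from each family, with equal endpoints.
> 3. Let $\widehat w_j$ be the median of this fraction over $O(\log n)$ independent copies of lines 1–2.
> 4. Accept if $\sum_ja_j\widehat w_j\ge1/(2bm)$.

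The same random bits are used for all $x$ and $u$. Let $A_x$ be the set of vertices accepted by RoughTest$(x,\cdot)$.

A *majority tree* at $u$ is a complete ternary tree of depth $6s+1$ whose nodes carry vertices of $G$. The root carries $u$, and each child carries the result of an independent $W$-step from its parent's vertex. The tree is generated by a string of $O^*(1)$ bits. To evaluate it on a set $A$, give a leaf the value 1 if its vertex lies in $A$, and 0 otherwise. Every other node takes the majority value of its children.

Draw $O(\log n)$ independent strings, shared by all roots. Let $K(A)$ be the set of $u$ for which at least a $0.015$ fraction of the resulting trees at $u$ evaluate to 1 on $A$.

> **Algorithm 2:** Member$(x,u)$
> 1. Evaluate the majority trees at $u$, calling RoughTest$(x,\cdot)$ at their leaves.
> 2. Accept if $u\in K(A_x)$.

### 3.2 Analysis of the membership oracle

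We first bound the error of the rough test.

**Lemma 3.1.** *For all but $O(\gamma n)$ vertices $x$, we have $|A_x\triangle C(x)|\le\kappa^2m$ with probability at least $1-1/n$.*

*Proof.* The filter is within $(4\kappa)^{4s}\le m^{-2}$ of 0 on $[0,\kappa]$, and of 1 on $[1-\kappa,1]$. Thus $\|p(W)-\Pi\|_2\le m^{-2}$.

The fraction in line 2 has mean $W^j(x,u)$. Let $N_1,N_2$ be the sizes of the two families. Collision indicators that share no walk are independent, so Lemma 2.1(3) bounds the variance by
$$\frac{4b/m}{N_1N_2}+\Big(\frac{4b}{m}\Big)^2\Big(\frac1{N_1}+\frac1{N_2}\Big)\le\frac{36b^2}{\Lambda m^2}.$$
By Chebyshev's inequality, the error is at most $3^{-8s}/(8bm)$ with probability at least $0.9$. After taking medians, with probability at least $1-1/n$ the sum in line 4 is within $1/(4bm)$ of $\Pi(x,u)$ for every $u$.

Now $P(x,u)$ is at least $1/(bm)$ for $u\in C(x)$, and zero otherwise. So every $u\in A_x\triangle C(x)$ has $|\Pi(x,u)-P(x,u)|\ge1/(4bm)$, whence
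$$|A_x\triangle C(x)|\le16b^2m^2\|(\Pi-P)\mathbf 1_x\|_2^2.$$
By Lemma 2.1(1), the right side exceeds $\kappa^2m$ for at most $128b^2\gamma n/\kappa^2$ vertices $x$. ∎

The next lemma shows that majority trees forget small changes to the set at their leaves. Let $h^A(u)$ be the probability that a tree at $u$ evaluates to 1 on $A$. Let $g(z)=3z^2-2z^3$, the probability that three independent bits of mean $z$ have majority 1. We apply $g$ to vectors coordinatewise.

**Lemma 3.2.** *For each cluster $C$ there is $h\in[0,1]^V$ such that $h=g(Wh)$, $\|h-\mathbf 1_C\|_1\le12t\varepsilon|C|$, and*
$$\|h^A-h\|_1\le\frac1{m^2\log n}\qquad\text{whenever }|A\triangle C|\le\kappa^2m.$$

*Proof.* Let $\Psi(y)=Wg(y)$, and let
$$\mathcal B=\{y\in[0,1]^V:\|y-\mathbf 1_C\|_2\le2\kappa\sqrt m\}.$$
For $c\in\{0,1\}$ and $z\in[0,1]$, we have $0\le g'(z)\le\min\{3/2,\ 6|z-c|\}$. By Cauchy–Schwarz, all $y,y'\in\mathcal B$ satisfy
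$$\|g(y)-g(y')\|_1\le6\big(\|y-\mathbf 1_C\|_2+\|y'-\mathbf 1_C\|_2\big)\|y-y'\|_2\le24\kappa\sqrt m\,\|y-y'\|_2.\tag{1}$$
Lemma 2.1(2) now gives
$$\|\Psi(y)-\Psi(y')\|_2\le(24\sqrt b+3)\kappa\,\|y-y'\|_2\le\sqrt\kappa\,\|y-y'\|_2.$$
By Lemma 2.1(4), $\Psi(\mathbf 1_C)=W\mathbf 1_C$ is within $\kappa\sqrt m$ of $\mathbf 1_C$. So $\Psi$ maps $\mathcal B$ into itself and has a unique fixed point $y^*$ there. Moreover, $\|y^*-\mathbf 1_C\|_2\le2\|W\mathbf 1_C-\mathbf 1_C\|_2$.

Put $h=g(y^*)$. Then $Wh=y^*$, so $h=g(Wh)$. The first inequality in (1) gives
$$\|h-\mathbf 1_C\|_1\le6\|y^*-\mathbf 1_C\|_2^2\le12t\varepsilon|C|.$$

If $|A\triangle C|\le\kappa^2m$, then $W\mathbf 1_A\in\mathcal B$. Independence of the subtrees gives $h^A=g(\Psi^{6s}(W\mathbf 1_A))$. By (1) and the contraction,
$$\|h^A-h\|_1\le24\kappa\sqrt m\cdot\kappa^{3s}\cdot4\kappa\sqrt m\le\frac1{m^2\log n}.\qquad∎$$

*Proof of Theorem 3.1.* **Correctness.** Set $K_C=K(C)$. Fix a set $A$ with $|A\triangle C|\le\kappa^2m$. A tree's values on $A$ and on $C$ both lie between its values on $A\cap C$ and on $A\cup C$. For one random string, the expected number of roots at which the two values differ is therefore at most
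$$\|h^{A\cup C}-h^{A\cap C}\|_1\le\frac2{m^2\log n}.$$
Summing over the strings gives $\Pr[K(A)\ne K(C)]=O(m^{-2})$. The strings are independent of $A_x$, so item 1 follows from Lemma 3.1.

By Hoeffding's inequality and Lemma 3.2, with probability at least $1-1/n$,
$$\{u:h(u)\ge0.02\}\subseteq K_C\subseteq\{u:h(u)\ge0.01\}.$$
Then $|K_C\triangle C|\le100\|h-\mathbf 1_C\|_1\le1200t\varepsilon|C|$. For $u\in K_C$, we have $0.01\le h(u)\le3\,((Wh)(u))^2$, and hence
$$0.05\le(Wh)(u)\le W(u,K_C)+0.02.$$
This proves item 2.

**Runtime and space.** The trees have $O^*(1)$ nodes in total, and each rough test takes $O^*(m/M)$ time. The walks from $u$ are processed one at a time, so only the $O^*(M)$ endpoints from $x$ need to be kept. ∎

## 4 Spectral clustering oracles without preprocessing

The full form of our upper bound is as follows.

**Theorem 4.1.** *For every $\alpha>0$ and $b\ge1$, there is $c>0$ with the following property. Let $\varepsilon\le c\varphi^2$, and let $1\le M\le m$ be an integer. There is an oracle with no preprocessing for $(k,\varphi,\varepsilon)$-clusterable graphs whose memory and query time are at most*
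$$m^\alpha M\qquad\text{and}\qquad m^\alpha\big(M+\min\{n/M,\ m/\sqrt M\}\big),$$
*respectively, up to $\mathrm{poly}(\varphi^{-1}\log n)$ factors. With probability at least $0.9$, its error is $O(\varepsilon n/\varphi^2+k)$. The constants depend only on $\alpha$ and $b$.*

### 4.1 The algorithm

The procedures below access a set $K$ through membership tests. A *restricted step* from $u$ proposes a $W$-step, accepts it if it ends in $K$, and otherwise stays at $u$. The procedure Mix$(u)$ performs $O(\log n)$ restricted steps, with a sufficiently large constant.

Let $B$ be the largest power of two not exceeding $\max\{1,m/(32bM)\}$. Let $\xi=0.03^{2s}/2$, and let $\ell$ be a large constant multiple of $\lceil\sqrt M\rceil$. Each *round* has two hash functions of its own:

- a pairwise independent function that *marks* each vertex with probability $1/B$;
- a $2\ell$-wise independent function $\mathcal H$ on $\{0,1\}\times V$, whose values supply the random bits for Hop.

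> **Algorithm 3:** Hop$(u;\omega)$, with random bits $\omega$
> 1. Repeat the following trial $O(\xi^{-2}\log n)$ times.
>    - Set $w=\mathrm{Mix}(u)$, and run $B$ pairwise independent walks of $2s$ $W$-steps from $w$.
>    - Test the first $\lceil30/\xi\rceil$ marked endpoints. Return the first one that lies in $K$, if any.
> 2. If all trials fail, return $u$.

> **Algorithm 4:** Round$(u)$
> 1. Set $u_1=\mathrm{Hop}(u;\mathcal H(0,u))$, and $u_{i+1}=\mathrm{Hop}(u_i;\mathcal H(1,u_i))$ for $1\le i<\ell$.
> 2. If $u_1,\dots,u_\ell$ contains a repetition, return the smallest vertex on the resulting cycle. Otherwise return $u$.

> **Algorithm 5:** WhichCluster$(G,x)$
> 1. Set up Member$(x,\cdot)$ and use it to test membership in $K=K_x$.
> 2. Starting from $u=x$, apply $u\leftarrow\mathrm{Round}(u)$ for $O(\log n)$ independent rounds.
> 3. Return Mix$(u)$.

The three lines use independent parts of the seed. All queries use the same seed.

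### 4.2 Analysis of the clustering oracle

In the next three lemmas, $K$ is a fixed proxy for a cluster $C$. In particular, $m/(2b)\le|K|\le2bm$.

**Lemma 4.1.** *The restricted walk on $K$ is symmetric, and its eigenvalues orthogonal to the constant vector lie in $[0,0.98]$. Hence, for $u\in K$, the law of* Mix$(u)$ *is uniform on $K$ up to any desired inverse-polynomial total variation error.*

*Proof.* The transition matrix is the principal submatrix of $W$ on $K$, plus a diagonal matrix with entries in $[0,0.97]$. It is therefore symmetric and positive semidefinite.

Let $f$ be a unit vector supported on $K$ with sum zero. Then
$$\Big|\sum_{u\in C}f(u)\Big|\le\sum_{u\in K\setminus C}|f(u)|\le\sqrt{\kappa m}.$$
Treating $C$ and the other clusters separately gives $\|Pf\|_2^2\le2b\kappa$. By Lemma 2.1(1), the quadratic form at $f$ is at most $2b\kappa+2\kappa+0.97\le0.98$. ∎

**Lemma 4.2.** *With probability at least $5/8$ over the marking, the following holds. The set $U$ of marked vertices of $K$ has size $O(M)$. There is a distribution $\mu$ on $U$ such that, for every $u\in K$ and uniform $\omega$, the law of* Hop$(u;\omega)$ *is within $n^{-3}$ of $\mu$ in total variation.*

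*Proof.* If $B=1$, then $U=K$. Otherwise $|K|/B\ge16$. By Chebyshev's inequality, $|U|\in[\frac12,\frac32]\cdot|K|/B$ with probability at least $3/4$. Note that $|K|/B=O(M)$.

Let $\theta_w=B\sum_{v\text{ marked}}W^{2s}(w,v)$. It has mean 1 and, by Lemma 2.1(3), variance at most $4bB/m\le1$. So, with probability at least $7/8$, the average of $\theta_w^2$ over $w\in K$ is at most 16. Fix a marking with both properties.

Consider an ideal trial, in which $w$ is exactly uniform on $K$. Let $Y$ count the marked endpoints, and let $X\le Y$ count those in $U$. Pairwise independence gives $\mathbb EY^2\le\mathbb E[\theta_w+\theta_w^2]\le20$. By symmetry of $W$ and the proxy property,
$$\mathbb EX=\frac B{|K|}\sum_{v\in U}W^{2s}(v,K)\ge\frac{B|U|}{|K|}\,0.03^{2s}\ge\xi.$$
By the second moment method, the trial succeeds with probability at least
$$\Pr[X\ge1]-\Pr[Y>30/\xi]\ge\frac{\xi^2}{20}-\frac{\xi^2}{45}=\frac{\xi^2}{36}.$$
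Let $\mu$ be the law of its output conditioned on success, which does not depend on $u$. All ideal trials fail with probability at most $n^{-4}$. By Lemma 4.1, the actual trials can be coupled to ideal ones with total error at most $n^{-4}$. ∎

**Lemma 4.3.** *For all $u,v\in K$, we have $\Pr[\mathrm{Round}(u)=\mathrm{Round}(v)]\ge1/6$.*

*Proof.* Assume $u\ne v$, and fix a marking as in Lemma 4.2. The two executions evaluate $\mathcal H$ at most $2\ell$ times, so we may treat $\mathcal H$ as fully random. At a cost of $2n^{-2}$, we may then replace the $2|K|$ values $\mathrm{Hop}(w;\mathcal H(i,w))$ by independent samples from $\mu$.

Extend both orbits indefinitely, and interleave them as $u_1,v_1,u_2,v_2,\dots$. Up to and including its first repetition, this is a sequence of independent samples from $\mu$. Given the position of that repetition, symmetry makes every earlier term equally likely to be the repeated one. At least half of the earlier terms belong to the other orbit. So the orbits meet, and end in the same cycle, with probability at least $1/2$.

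The probability that $\ell$ independent samples are distinct is largest for the uniform distribution. It is thus at most $\exp(-\binom\ell2/|U|)\le0.1$. Both executions therefore find the same cycle with probability at least $\frac58(0.5-0.2-2n^{-2})\ge\frac16$. ∎

*Proof of Theorem 4.1.* **Correctness.** Fix a cluster $C$. Condition on the seed of Member, and suppose that $K_C$ is a proxy. Consider lines 2–3 of Algorithm 5 with $K=K_C$.

Each round maps $K$ into itself, and vertices that have merged stay merged. By Lemma 4.3 and a union bound over pairs, line 2 sends all of $K$ to one vertex with probability at least $1-1/n$. Let $\mathrm{lead}(C)$ be the output when the rounds start from the smallest vertex of $K$. By Lemma 4.1, it is nearly uniform on $K$. It therefore lies in $C$ except with probability $O(\gamma+1/n)$.

If all of $K_C$ merges, then every $x\in C\cap K_C$ with $K_x=K_C$ receives the label $\mathrm{lead}(C)$. Leaders that lie in their own clusters are distinct. By Theorem 3.1, the expected error is $O(\gamma+1/m)n=O(\gamma n+k)$. Markov's inequality gives the stated guarantee.

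**Space and runtime.** Lines 2–3 make $O^*(\sqrt M)$ hops. Each costs $O^*(1)$ membership tests, $O^*(B)$ further time, and one evaluation of $\mathcal H$ in time $O^*(\sqrt M)$. Including line 1, the time is $O^*(M+m/\sqrt M)$. The hash functions and the orbit occupy $O^*(\sqrt M)$ bits, so the memory is $O^*(M)$. All loops have bounded length, so these bounds hold for every seed.

If $n/M<m/\sqrt M$, replace line 2 as follows. Generate $O(\log n)$ independent groups of $\lceil4bk\rceil$ pairwise independent $\lceil\log_2n\rceil$-bit strings. Take the first string that names a vertex of $K$, or keep $x$ if there is none. By the second moment method, each group meets a proxy with probability at least $1/2$. The correctness proof is unchanged, and the time becomes $O^*(M+km/M)=O^*(M+n/M)$. ∎

**Remark 4.1 (Indices as labels).** Applying a pairwise independent hash to the leaders gives labels in $[\lceil k/\eta\rceil]$ and adds at most $\eta n$ to the expected error.

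Labels in $[k]$ can be obtained by preprocessing, with $\widetilde O(k)$ additional bits. Query $O(k\log n)$ random vertices, number the $k$ most frequent answers, and send all other labels to 1. With high probability, every label held by at least $m/(2b)$ vertices is sampled more often than every label held by fewer than $m/(8b)$. If the original error is $e$, only $O(e/m)$ clusters lose half their vertices, and only $O(e/m)$ spurious labels are held by $m/(8b)$ vertices. So the new error is $O(e)$.

## 5 Lower bound

We now prove Theorem 1.2. The conventions of Section 2 no longer apply, and constants may depend on $\varepsilon$. Suppose for contradiction that $n$ is large and
$$1\le T\le\min\{\sqrt{n/S},\ m^{2/3}\}/\log^cn\tag{2}$$
for a large constant $c$. In particular, $m\ge\log^cn$.

### 5.1 Hard instance

Let $Z$ be the subgroup of order $m$ in $\mathbb Z_n$. Its cosets will be the clusters.

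**Lemma 5.1.** *There are $\sigma=O(m/k+\log n)$ and a set $\Sigma=-\Sigma\subseteq\mathbb Z_n\setminus Z$ such that*
$$\varepsilon m/8\le|\Sigma|\le\varepsilon m,\qquad|\Sigma\cap(a+Z)|\le\sigma,\qquad|\Sigma\cap(a+\Sigma)|\le\sigma\qquad\text{for all }a\ne0.$$

*Proof.* Include each set $\{w,-w\}$ outside $Z$ independently with probability $\rho=\varepsilon/(2k)$. Then $\mathbb E|\Sigma|\in[\varepsilon m/4,\varepsilon m/2]$, and Chernoff bounds give the first two properties with high probability.

For the third, write the size as $\sum_w\mathbf 1[w\in\Sigma]\mathbf 1[w-a\in\Sigma]$. At most two terms have $2w=a$. The others have total mean at most $n\rho^2\le m/k$. Each term shares a random choice with at most six others, so the terms split into seven families of independent variables. Apply a Chernoff bound to each family and a union bound over $a$. ∎

**Definition 5.1 (Hard instance).** Join $u,v\in\mathbb Z_n$ if $u-v\in(Z\setminus\{0\})\cup\Sigma$. Give the vertices *names* by a uniformly random bijection to $[n]$, and order each adjacency list independently and uniformly. The oracle sees only names. The *record* of a vertex consists of its name and the ordering of its neighbors in $\mathbb Z_n$.

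This graph is simple and regular, with $m\le d\le2m$. Its clusters are cliques, and it is $(k,1/4,\varepsilon)$-clusterable.

### 5.2 Agreement requires a meeting point

**Lemma 5.2.** *Let $X=(X_1,\dots,X_n)$ have independent coordinates. A randomized algorithm reads coordinates adaptively and outputs $Y\in[-1,1]$. Put $F(X)=\mathbb E[Y\mid X]$ and $q_v(X)=\Pr[X_v\text{ is read}\mid X]$. Then*
$$\operatorname{Var}F\le(1+\ln n)\,\mathbb E\max_vq_v(X).$$

*Proof.* First condition on the values of the coordinates in a set $R$. For $v\notin R$, let $F_v=\mathbb E[F\mid X_v]-\mathbb EF$. Put
$$w=\sum_{v\notin R}\mathbb EF_v^2,\qquad\Xi=\sum_{v\notin R}\mathbf 1[X_v\text{ is read}]\,F_v.$$
The variable $Y\cdot\mathbf 1[X_v\text{ is not read}]$ does not depend on $X_v$. Hence $\mathbb E[Y\Xi]=\sum_{v\notin R}\mathbb E[YF_v]=w$.

In the order in which they are read, the terms of $\Xi$ are martingale differences. Therefore
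$$\mathbb E\Xi^2=\sum_{v\notin R}\Pr[X_v\text{ is read}]\,\mathbb EF_v^2\le w\,\mathbb E\max_vq_v.$$
By Cauchy–Schwarz, $w\le\mathbb E\max_vq_v$, still conditionally on $X_R$.

Now reveal the coordinates in a uniformly random order, and consider the Doob martingale of $F$. When $i$ coordinates remain, the next increment has conditional second moment $w/i$. Take expectations and sum over $i$. ∎

### 5.3 There is no meeting point

Fix a deterministic $T$-query algorithm $f$ that takes a name and outputs $\pm1$. In the real input, all runs could meet by querying a fixed name. To separate such queries from exploration around the starting vertex, we use two copies of the graph.

The *outer copy* is an input as in Definition 5.1. The *inner copy* has independent records $X_v$, each consisting of a uniform name in $[n]$ and a uniform ordering. Inner names may repeat.

A *split run* from $x\in\mathbb Z_n$ gives $f$ the inner name of $x$, and declares $x$ *visited*. It answers a query $(i,j)$ as follows.

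- If $i$ is the inner name of a vertex visited in this run, take the earliest such vertex. Visit its $j$-th inner neighbor and return that neighbor's inner name.
- Otherwise, answer from the outer copy.

For a fixed outer copy, let $q_v(X)$ be the probability that a split run from a uniform $x\in Z$ visits $v$.

**Lemma 5.3.** *For every outer copy,*
$$\mathbb E\max_vq_v(X)=\widetilde O\Big(\frac Tm+\frac{T^2}n+\frac{T^3}{m^2}\Big).$$

*Proof.* Perform $J=\lceil\log_2n\rceil$ split runs in sequence on the same inner copy, from independent uniform vertices of $Z$. Reveal inner list entries only when they are read.

A *step* is either the start of a run or the first reading of an inner list entry. Its *result* is the starting vertex or the revealed neighbor. A reading creates an arc from the owner of the list to the result. A step is a *collision* if its result has appeared before. The steps that are not collisions build a rooted forest, with arcs directed downward from the roots.

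There are at most $Q=J(T+1)$ steps, and $Q\le\varepsilon m/16$ by (2). Given the past, any particular vertex is the result of a step with probability at most $2/m$. A new arc leaves its cluster with probability at least $(|\Sigma|-Q)/d\ge\varepsilon/32$.

**Properties of the exploration.** Take integers $H=\Theta(Q^2/m+Q/k+\log^2n)$ and $H'=\Theta(H\log n)$, with large constants. We claim that the following hold with probability at least $1-n^{-J}$.

1. There are at most $H$ collisions.
2. At most $H$ arcs enter any one cluster from outside.
3. For every $u$, at most $H$ steps other than arcs leaving $u$ have their result in $u+\Sigma$.
4. Any union of at most $2H+1$ downward paths in the forest, each staying within a cluster, has at most $H'$ arcs.

A step is a collision with conditional probability at most $2Q/m$. By Lemma 5.1, it contributes to a given count in property 2 or 3 with conditional probability at most $4\sigma/m$. Since $Q\sigma/m=O(Q/k+\log n)$, Chernoff and union bounds give properties 1–3, except with probability $n^{-J}/2$.

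For property 4, draw in advance the names to be given to new vertices, in order of appearance, and condition on them. Define the *pattern* as the list of collision steps, each with the earlier step that first produced its result. There are at most $(Q+1)^{2H}$ patterns satisfying property 1.

The pattern determines everything the runs see. It thus determines the shape of the forest and the step that creates each arc. A downward path is specified by the steps creating its two ends. So if property 1 holds and property 4 fails, then one of at most $(Q+1)^{6H+2}$ sets of more than $H'$ step numbers, fixed in advance, consists entirely of arcs within clusters. The probability of this is at most
$$(Q+1)^{6H+2}(1-\varepsilon/32)^{H'}\le n^{-J}/2.$$

**Few vertices lead to a target.** Let $\mathrm{Anc}(v)$ consist of $v$ and all vertices from which $v$ is reachable along revealed arcs. We show that properties 1–4 imply
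$$\big|\mathrm{Anc}(v)\cap\big((u+Z)\cup(u+\Sigma)\big)\big|\le H'':=H'+4H+3\qquad\text{for all }u,v.\tag{3}$$

Let $\mathcal T$ be the union of the forest paths from the roots to the tails of the collision arcs, and to $v$ if it has appeared. A directed path to $v$ follows forest arcs until its first collision arc or its end. Hence $\mathrm{Anc}(v)\subseteq\mathcal T\cup\{v\}$.

The forest $\mathcal T$ has at most $H+1$ leaves, so its vertices split into at most $H+1$ downward paths. By property 2, these meet the cluster $u+Z$ in at most $2H+1$ subpaths. By property 4, $\mathcal T$ has at most $H'+2H+1$ vertices there. In $u+\Sigma$, it has at most $H+1$ children of $u$ and, by property 3, at most $H$ other vertices. This proves (3).

**Few runs reach a target.** Suppose (3) holds just before a run, and freeze the set $\mathrm{Anc}(v)$ at that time. If the run visits $v$, consider the first vertex of this set that it visits. It is either the start, or is reached by an arc from outside the set. Such an arc cannot have been revealed before the run. So one of the run's at most $T+1$ steps has its result in $\mathrm{Anc}(v)$. By (3), this has conditional probability at most $\beta=2(T+1)H''/m$.

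The sets $\mathrm{Anc}(v)$ only grow, so if (3) holds at the end, it held before every run. Consequently,
$$\mathbb E\,q_v^J=\Pr[\text{all }J\text{ runs visit }v]\le\beta^J+n^{-J}.$$
By Jensen's inequality,
$$\mathbb E\max_vq_v\le\big(n(\beta^J+n^{-J})\big)^{1/J}\le2(\beta+1/n),$$
which is the stated bound. ∎

### 5.4 Proof of the lower bound

A *test triple* consists of independent uniform vertices $x,y$ from a uniformly random cluster, and an independent uniform vertex $z$. On a fixed input, define
$$\Delta(f)=\mathbb E_{x,y,z}\big[f(x)(f(y)-f(z))\big].$$
This is the variance of the $k$ cluster averages of $f$, so it lies in $[0,1]$.

**Lemma 5.4.** *Condition the hard instance on any records for a fixed set of $D$ vertices. Then every deterministic $T$-query algorithm $f$ satisfies*
$$\mathbb E\,\Delta(f)\le O\Big(\frac{(D+T)T}n\Big)+\widetilde O\Big(\frac Tm+\frac{T^2}n+\frac{T^3}{m^2}\Big).$$

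*Proof.* **Split runs.** Draw the outer copy from the conditioned distribution, and fix it. Let $F_C(X)$ be the average output of the split runs from $C$. Translations of $\mathbb Z_n$ preserve the law of the inner copy, so all $F_C$ have the same distribution. For split runs, therefore,
$$\mathbb E\Delta\le\frac1k\sum_C\mathbb E(F_C-\mathbb EF_Z)^2=\operatorname{Var}F_Z.$$
A split run reads only the inner records of the vertices it visits. Lemmas 5.2 and 5.3 thus bound this variance by the second term in the statement.

**Comparison with real runs.** We may assume $D+6T\le n/2$. Draw both copies and a test triple, and perform the three split runs. Let $I$ be the set of visited inner vertices. Let $I'$ consist of the $D$ fixed vertices and the outer vertices that are queried or returned. Then $|I|\le3(T+1)$ and $|I'|\le D+6T$.

The *outcome* comprises the triple, the inner records on $I$ and the outer records on $I'$. Call it *clean* if $I\cap I'=\emptyset$ and all names in these records are distinct.

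The records of a clean outcome form a partial real input on which the three real runs behave exactly like the split runs. This partial input is at least as likely in the real experiment, because each name on $I$ has conditional probability at least $1/n$ there. Distinct clean outcomes give disjoint real events, since the real runs determine $I$ and $I'$. So the total variation distance between the two triples of outputs is at most the probability of an unclean outcome.

Translating the inner copy and the triple by a uniform element of $\mathbb Z_n$ preserves their law. It shifts $I$ and leaves $I'$ unchanged. Hence $\Pr[I\cap I'\ne\emptyset]=O((D+T)T/n)$.

Each newly visited inner vertex has a fresh uniform name, so two inner names coincide with probability $O(T^2/n)$. To compare inner names with the fixed names and the outer names of one run, execute that run first. There are two cases for each pair.

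- If the inner vertex appears later, its name is fresh.
- If the outer vertex appears later and has the same name, it cannot first appear as the subject of a query, since that query would go to the inner copy. It must be a new answer, whose name is uniform among at least $n/2$ unused names.

Summing over the three runs, the outcome is unclean with probability $O((D+T)T/n)$. ∎

It remains to account for the data structure.

*Proof of Theorem 1.2.* Compose the oracle's labeling $\lambda$ with a uniformly random map $\chi$ from labels to $\pm1$. If the error is at most $n/100$, then
$$\mathbb E_\chi\Delta(\chi\circ\lambda)=\Pr[\lambda(x)=\lambda(y)]-\Pr[\lambda(x)=\lambda(z)]\ge0.98-(1/k+0.02)\ge0.46.$$
Since $\Delta\ge0$ always, we can fix the seed and $\chi$ so that $\mathbb E\Delta\ge0.4$ on the hard instance.

Values of $\mathcal D$ with probability below $2^{-S}/10$ contribute at most $0.1$ to this expectation. So some value has probability at least $2^{-S}/10$ and gives conditional expectation at least $0.3$. Hardwire this value into the query procedure, and stop it after $T$ queries. This defines a deterministic algorithm $f$ on all inputs. With $N=100S$, Jensen's inequality gives
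$$\mathbb E\,(2+\Delta(f))^N\ge2^{-S}\,2.3^N/10.\tag{4}$$

For independent test triples, the left side equals
$$\mathbb E\prod_{i=1}^N\big(2+f(x_i)(f(y_i)-f(z_i))\big).$$
The factors are nonnegative. Evaluate them in order, revealing the record of each vertex that is a start, is queried, or is returned. Before any factor, the input has been conditioned only on the records of at most $9NT$ vertices. By Lemma 5.4 and (2), each factor has conditional expectation at most $2.2$.

Together with (4), this gives $(23/22)^{100S}\le10\cdot2^S$, which is false for every $S\ge1$. Hence (2) cannot hold. ∎
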